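# Advertising Campaigns under Arbitrary Contexts: The Optimal Reach and the Cost of Not Knowing the Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an influencer marketing campaign, an agent repeatedly sees a context, selects an influencer, and observes which users are activated. Each user counts only once. We determine what fraction of the best reach in hindsight can be guaranteed when the contexts are arbitrary and the diffusion model is unknown. The answer is $\rho\approx0.674$, the same constant as when the model is known. In contrast, selecting the influencer with the largest remaining potential guarantees no more than $1/2$. Our algorithm gives signed rewards to repeated activations and passes one noisy bit per round to a contextual bandit algorithm. It allows overlapping audiences and arbitrary correlations within a cascade. With $K$ influencers, $T$ rounds, cascades of size at most $B$ and small individual activation probabilities, its $(\rho-\varepsilon)$-regret against a policy class $\Pi$ is at most $\exp(O(\varepsilon^{-2/3}))B\sqrt{KT\ln|\Pi|}$, whatever the number of users. We prove that both the constant $\rho$ and the exponent $2/3$ are optimal. In the generalized linear models of Iacob, Cautis and Maniu, including fatigue, the ratio holds against the unrestricted optimum and without a smallness assumption.

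## 1 Introduction

An advertiser who hires influencers wants to reach many different people. Classical *influence maximization* [12] treats this goal under a known graph and a known diffusion model. Since neither is usually available, a line of work studies *multi-round campaigns* in which the agent knows only a list of influencers and sees only who was activated [13, 14].

Iacob, Cautis and Maniu [10] added *contexts* to this setting. The environment chooses what is to be diffused at each round, and this choice changes whom each influencer can reach. Their objective is the number of distinct activated users. Their analysis, however, concerns the estimation of an influencer's remaining potential and a per-round regret at logarithmic scale. It leaves open how much of the optimal reach a learning agent can obtain.

Contexts make this question hard in two ways. First, a user who is expensive to reach today may be cheap to reach tomorrow, so a campaign must hedge against future contexts. Second, the right hedge depends on each user's accumulated activation probability. This quantity cannot be estimated accurately, because a typical user is activated only a few times in the whole campaign.

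*Contribution.* We propose the algorithm `Signed-Exp4` and prove the following.

- It obtains a fraction $\rho-\varepsilon$ of the reach of the best mixture of policies, up to the usual contextual bandit regret multiplied by $\exp(O(\varepsilon^{-2/3}))$ (Theorem 4.4). No relation between contexts and spreads is assumed, and the environment may change at every round.
- In the models of [10], it obtains this fraction of the optimum over all sequences of influencers, up to a sublinear term (Corollary 4.5).
- Greedy selection with nonnegative rewards cannot guarantee more than $1/2$ (Proposition 5.1), and no algorithm can guarantee more than $\rho$ (Theorem 5.2).
- The factor $\exp(\Theta(\varepsilon^{-2/3}))$ is necessary (Theorem 5.3). Thus ignorance of the diffusion model leaves the limiting ratio unchanged, but lowers the worst-case ratio at horizon $T$ by $\Theta((\ln T)^{-3/2})$.

## 2 Main Related Work

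In [5], the authors use the Good–Turing estimator to discover items with the help of probabilistic experts, and [13] adapts the method to influencer marketing. Both analyses assume disjoint supports and have no contexts. In that case greedy selection is the natural target. The work of [10] carries the same approach to contexts. We study its optimization problem, and show that greedy selection is no longer the right target.

With known probabilities, the problem is a case of online submodular maximization. There, greedy selection has ratio $1/2$, which is optimal in general for polynomial-time algorithms unless NP = RP [11, 17]. Bandits with concave rewards [1, 7] do involve learning, but in a stochastic environment and with a reward vector of fixed dimension.

The closest results are those of Devanur and Jain [6] and of Eghbali and Fazel [8]. The former characterize the optimal competitive ratio for online matching with any concave return function. The latter treat vector allocations and express the optimal prices by a convex program. Our constant $\rho$, the price $w$ of Section 4.1, and the instance behind Theorem 5.2 are their constructions specialized to the return $1-e^{-u}$. Their algorithms see all the allocation vectors before choosing. Here those vectors are never seen, even after the choice. Our contribution is to attain their ratio from activations alone and to determine the cost of doing so. To our knowledge, no ratio above $1/2$ was known with this feedback.

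We also borrow several techniques. Rewards that depend on coverage multiplicity appear in non-oblivious local search [9]. Signed estimators of Poisson functionals, and lower bounds by moment matching, come from the estimation of unseen species [16, 18]. The use of differential privacy to remove the bias of data gathered by a bandit is due to Neel and Roth [15].

## 3 Problem Statement

*Table 1: Summary of notations.*

| Symbol | Meaning |
|---|---|
| $T$, $K$, $B$ | number of rounds, number of influencers, maximal size of a spread |
| $Y_t$, $I_t$, $F_t$ | context, selected influencer and spread in round $t$ |
| $p_{k,j}(t)$ | probability that influencer $k$ activates basic node $j$ in round $t$ |
| $N_j(t)$ | number of activations of $j$ in rounds $1,\dots,t$ |
| $\Lambda_j(t)$ | exposure of $j$, equal to $\sum_{s\le t}p_{I_s,j}(s)$ |
| $\Pi$ | finite class of policies, i.e., maps from contexts to $[K]$ |
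| $c$, $C$ | positive absolute constants, which may change between occurrences |

There is an unknown finite set $V$ of basic nodes. Before the campaign, the environment fixes the contexts $Y_1,\dots,Y_T$. For each $t$ and $k$, it also fixes an arbitrary distribution over subsets of $V$ of size at most $B$, with marginals $p_{k,j}(t)$. In round $t$, the agent sees $Y_t$, selects $I_t$, and observes a fresh draw $F_t$ from the corresponding distribution.

In an environment *with fatigue*, the distributions of round $t$ may also depend on $I_1,\dots,I_{t-1}$. Environments have no fatigue unless we say so. Selecting $L$ influencers per round is covered by treating each $L$-set as one influencer.

Let $\mathrm{ALG}=\mathbb E|\bigcup_tF_t|$ be the agent's expected reach. As in [10, Problem 1], let $\mathrm{OPT}$ be the largest expected reach of a fixed sequence of influencers, chosen with knowledge of the whole environment. Let $\mathrm{OPT}(\Pi)\le\mathrm{OPT}$ be the largest expected reach obtained by fixing a distribution on $\Pi$ and drawing a policy from it afresh at every round.

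**Problem 1** (Competitive Contextual Influence Maximization). *Find the largest $\alpha$ for which the $\alpha$-regret, $\alpha\,\mathrm{OPT}(\Pi)-\mathrm{ALG}$ or $\alpha\,\mathrm{OPT}-\mathrm{ALG}$, can be made sublinear in $T$, uniformly in $V$.*

Given an accuracy $\varepsilon$, we call node $j$ *heavy* if $p_{k,j}(t)>\varepsilon^3$ is possible for some $k$ and $t$, and *light* otherwise. The agent knows an upper bound $m$ on the number of heavy nodes. In the models of [10], such a bound holds automatically.

We write $\varphi(u)=1-e^{-u}$ and $\psi(a)=\sup_{x\ge0}(\varphi(x)-ax)$. Thus $\psi(a)=1-a+a\ln a$ on $[0,1]$ and $\psi(a)=0$ for $a\ge1$. The function $\psi$ is convex and nonincreasing.

## 4 Signed-Exp4 Algorithm

We first describe the price that an informed agent would put on a node. We then build a reward whose mean is close to that price. Finally, we prevent the agent's own decisions from biasing this mean. The proofs are in Appendix A.

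### 4.1 The Price of a Node

Consider the equation
$$\zeta\zeta'=\zeta-1+1/y\quad(y\ge1.45),\qquad \lim_{y\to\infty}\zeta(y)=1.\tag{1}$$

**Lemma 4.1.** *Equation (1) has a unique solution, and $\zeta(\beta)=\beta-1$ has a unique root. The number $\rho=1/\beta$ satisfies $2/3\le\rho<0.68$. There is an increasing function $\lambda$ on $[0,\infty)$, with $\lambda(0)=0$, such that the following hold for $w=e^{-\lambda}$ and all $u\ge0$.*

1. *$\max(u,0.9\sqrt u)\le\lambda(u)\le2u+2$.*
2. *$\int_0^uw+\psi(w(u))=\beta\varphi(u)$.*
3. *$w(u)=1-\sqrt{2(\beta-1)u}+O(u)$. The function $W(x)=e^{x^2/2}w(x^2)$ is $C^3$ on $[0,\infty)$, with bounded derivatives of orders $0$ to $3$.*
4. *Let $Z$ be a random variable with $\mathbb P(Z>u)=S(u):=\exp(-\int_0^u1/\lambda)$. Then $c/(1+u)\le S(u)\le(1+u)^{-1/2}$, and*
$$\mathbb E[e^{-Z}\mid Z>u]=\rho\,w(u),\qquad\mathbb E\varphi(\lambda(Z))=\beta\,\mathbb E\varphi(Z).$$

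Numerical integration gives $\rho\approx0.674$; the proofs do not use this value. An informed agent would select the influencer that maximizes $\sum_jp_{k,j}(t)\,w(\Lambda_j(t-1))$. Our agent knows neither factor in this sum.

### 4.2 The Signed Reward

For a light node, $N_j$ resembles a Poisson variable with mean $\Lambda_j$. The mean of a bounded function of such a variable is analytic in $\Lambda_j$, whereas $w$ has a square-root singularity at $0$. We therefore smooth $w$ at scale $\sigma$ in the variable $\sqrt u$. This can be done at a loss of only $O(\sigma^3)$ in the ratio, with rewards of size $\exp(O(\sigma^{-2}))$. These two rates produce the exponent $2/3$.

**Lemma 4.2.** *Let $\sigma>0$ be small enough and put $M=4/\sigma^2$. There are an entire function $g$ and a nonincreasing function $\underline g\ge0$ such that, for all $u\ge0$:*

1. *$\underline g(u)\le g(u)$ and $\int_0^ug+\psi(\underline g(u))\le(\beta+C\sigma^3)\varphi(u)$;*
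2. *$|g^{(i)}(u)|\le CM^ie^{-u/2}$ for all $i\ge0$;*
3. *the numbers $h_0(n)=\sum_{i=0}^n\binom nig^{(i)}(0)$ satisfy $|h_0(n)|\le H_0e^{-n/2}$, where $H_0=Ce^{3M}\ge1$.*

The reward for activating a node that has already been activated $n$ times is
$$h(n)=h_0(n)+2\sigma^3e^{-n/10}.$$
Since $g(u)=e^{-u}\sum_nh_0(n)u^n/n!$, item 1 gives $h(0)\ge1$ and $\sum_nh(n)\le\beta-1+O(\sigma^3)$. As $\beta\le3/2$, repeated activations are penalized in total.

### 4.3 Randomized Feedback

The values of $h$ can be large and have both signs. An agent that chased them would favor nodes whose counts happen to be convenient, and the counts would cease to be Poisson. We prevent this by showing the bandit algorithm only a very noisy bit. Put
$$H=\sum_n|h(n)|,\qquad\delta=\frac{\sigma^3}{20H_0},\qquad\kappa=\frac{\delta}{16BH},\qquad\gamma=\min\Big\{1,\sqrt{\tfrac{Km}{BT}}\Big\}.$$
We take $\sigma^3=c\varepsilon$ for a small constant $c$. For small $\varepsilon$, light nodes then have activation probabilities at most $\sigma^8$.

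> **Algorithm 1** `Signed-Exp4`
>
> **Input:** $K,T,B,m,\varepsilon$ and the policy class $\Pi$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Get the context $Y_t$.
> 2. With probability $\gamma$, choose $I_t$ uniformly. Otherwise, let Exp4 over $\Pi$ choose $I_t$.
> 3. Observe $F_t$ and compute $r_t=\sum_{j\in F_t}h(N_j(t-1))$.
> 4. Draw $X_t\sim\mathrm{Bernoulli}(1/2+\kappa r_t)$. If Exp4 chose $I_t$, give it the reward $X_t$.
> 5. Update the counts.

We use only one fact about Exp4 [2], [4, Theorem 4.2]. For rewards in $[0,1]$, possibly chosen by an adaptive adversary, its expected regret against each fixed $\pi\in\Pi$ over at most $T$ rounds is at most $R=\sqrt{2KT\ln|\Pi|}$. Any other algorithm with such a guarantee can replace it, with its own $R$.

Let $\mathcal G_t$ be generated by $X_1,\dots,X_t$ and by the random seeds of step 2. Then $I_1,\dots,I_{t+1}$ and $\Lambda_j(t)$ are $\mathcal G_t$-measurable.

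**Lemma 4.3.** *In any environment, with or without fatigue, every light node $j$ satisfies*
$$g(\Lambda_j(t))\le\mathbb E[h(N_j(t))\mid\mathcal G_t]\le g(\Lambda_j(t))+4\sigma^3e^{-\Lambda_j(t)/20}.$$

### 4.4 Theoretical Analysis

**Theorem 4.4.** *For every small enough $\varepsilon>0$, and every environment with at most $m$ heavy nodes, `Signed-Exp4` satisfies*
$$\mathrm{ALG}\ge(\rho-\varepsilon)\,\mathrm{OPT}(\Pi)-e^{C\varepsilon^{-2/3}}\Big(B\sqrt{KT\ln|\Pi|}+\sqrt{BKTm}\Big).$$

We now specialize to the form $p_{k,j}(t)=\alpha(\langle\theta_{k,j},Y_t\rangle,n_k(t))\,p(j)$ of [10]. It applies to the nodes $j$ in the audience $A_k$ of influencer $k$; other nodes have probability zero. Here $n_k(t)$ counts the selections of $k$, including the current one. Contexts range over $[0,1]^d$, profiles are nonnegative with $\ell_1$-norm at most $1$, and spreads have size at most $B$ in every context. Audiences may overlap. The fatigue function $f$ is nonincreasing with values in $[0,1]$. We consider three models:

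- **(a)** linear, with individual profiles: $p_{k,j}(t)=\langle\theta_{k,j},Y_t\rangle\,p(j)$;
- **(b)** exponential, as in `GLM-GT-UCB`: $p_{k,j}(t)=e^{f(n_k(t))\langle\theta_k,Y_t\rangle}p(j)$;
- **(c)** exponential, with individual profiles: $p_{k,j}(t)=e^{f(n_k(t))\langle\theta_{k,j},Y_t\rangle}p(j)$.

Put $\Phi=0$ in (a), and $\Phi=K\sum_{n=1}^T(f(n)-f(T))$ otherwise. Then $\Phi=o(T)$ for every fixed $f$, and $\Phi=O(K\ln T)$ for the choice $f(n)=1/n$ of [10].

**Corollary 4.5.** *In each model, $\Pi$ and $m$ can be chosen without knowing the audiences, the profiles, $p$ or $f$, so that for every context sequence*
$$\mathrm{ALG}\ge(\rho-\varepsilon)\,\mathrm{OPT}-e^{C\varepsilon^{-2/3}}BK\,R_T-B\Phi.$$
*Here $R_T=\sqrt{dT\ln(2dT)}$ in (a) and (b), and $R_T=O_d(T^{(d+1)/(d+2)})$ in (c).*

Since $\mathrm{OPT}\le BT$, taking $\varepsilon=C_d(\ln T)^{-3/2}$ gives a $\rho$-regret of $O(BT/(\ln T)^{3/2})+B\Phi$ for fixed $K$ and $d$.

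## 5 Lower Bounds

The proofs for this section are in Appendix B.

### 5.1 The Ratio

Given a function $\tilde h\ge0$ with $\tilde h(0)>0$, the *$\tilde h$-greedy* rule knows the probabilities and maximizes $\sum_jp_{k,j}(t)\tilde h(N_j(t-1))$. For $\tilde h(n)=\mathbb I\{n=0\}$, this index is the remaining potential that the algorithms of [5, 10, 13] estimate.

**Proposition 5.1.** *For every $\alpha>1/2$, every $\tilde h$-greedy rule has worst-case $\alpha$-regret $\Omega(T)$ in model (a), already for $K=d=2$ and $B=1$.*

**Theorem 5.2.** *For every $\alpha>\rho$, there is $K$ such that every agent has worst-case $\alpha$-regret $\Omega(T)$ in model (a), with $d=K$ and $B=1$. This holds even if the agent knows the model, and even against a class $\Pi$ that does not depend on $T$.*

Together with Section 4.4, this shows that the answer to Problem 1, in the worst case over $K$, is $\rho$.

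### 5.2 The Cost of Not Knowing the Model

**Theorem 5.3.** *For every small enough $\varepsilon>0$ there are $K,B,T,\Pi$ such that, for every agent, some environment without heavy nodes gives*
$$\mathrm{ALG}\le(\rho-\varepsilon)\,\mathrm{OPT}(\Pi)-e^{c\varepsilon^{-2/3}}B\sqrt{KT\ln|\Pi|}.$$

To express this in terms of the horizon, consider all problems with $B\sqrt{KT\ln|\Pi|}\le T^{0.96}$ and activation probabilities at most $T^{-1/2}$. Allow an additive loss of $T^{0.97}$. By Theorem 4.4 and the construction in Appendix B.3, the best ratio that can be guaranteed is
$$\rho-\Theta\big((\ln T)^{-3/2}\big).\tag{2}$$
On the same problems, the informed rule of Section 4.1 has ratio at least $\rho-O(T^{-1/4})$. The logarithmic loss is therefore caused by learning.

## 6 Conclusion

Under arbitrary contexts, a campaign that knows nothing about diffusion can guarantee the same limiting fraction $\rho$ of the optimal reach as one that knows the model. The factor in the regret for coming within $\varepsilon$ of this fraction is $\exp(\Theta(\varepsilon^{-2/3}))$.

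These are worst-case results with large constants, and we make no empirical claim. As in [10], the benchmark does not react to realized activations. We have not determined the best ratio for a given small $K$, or whether the rate (2) is tight within the parametric models (a)–(c).

## A Signed-Exp4: Theoretical Analysis

### A.1 Proof of Lemma 4.1

**The constant.** Write (1) as $\zeta'=G(y,\zeta)$, where $G(y,z)=1-(1-1/y)/z$. Let
$$\zeta_a(y)=1-\frac1y+\frac1{y(y+a)}.$$
After clearing denominators, $G(y,\zeta_a)-\zeta_a'$ has the sign of $4y^3-4y^2-9y+45$ for $a=5/2$, and of $12-4y-3y^2$ for $a=3$. On $[1.45,\infty)$ the first polynomial is positive and the second is negative.

Hence a solution started between $\zeta_3$ and $\zeta_{5/2}$ at $y=n$ stays between them on $[1.45,n]$. A subsequential limit as $n\to\infty$ solves (1) and satisfies $0<\zeta_3\le\zeta\le\zeta_{5/2}<1$. Solutions of (1) cannot vanish, and $G$ increases in $z>0$. So the distance between two solutions is nondecreasing in $y$, which proves uniqueness.

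The function $\ell(y)=y-1-\zeta(y)$ has derivative $(1-1/y)/\zeta>0$. The two barriers give $\ell(1.472)<0\le\ell(1.5)$. Thus $1.472<\beta\le1.5$.

**The price.** For $y\ge\beta$ put $u(y)=\ell(y)-\ln(y/\beta)$. Then $u'=\ell/(y\zeta)$, so $u$ increases from $0$ to $\infty$. Define $\lambda(u(y))=\ell(y)$. We get
$$\lambda\lambda'=y-1,\qquad w-\lambda w'=yw=\beta e^{-u}.\tag{3}$$
Clearly $\lambda\ge u$, and (3) gives $\lambda^2\ge2(\beta-1)u$. Also $y\le\lambda+2$, so $u\ge\lambda-\ln(\lambda+2)\ge\lambda/2-1$. This proves item 1. The two sides of item 2 vanish at $0$ and have equal derivatives by (3).

The function $u(y)$ is analytic, with $u(\beta)=u'(\beta)=0<u''(\beta)$. Therefore $y$ and $\lambda$ are analytic in $\sqrt u$ near $0$. The expansion in item 3 follows from (3) for small $u$, and is trivial for other $u$. Since $dy/du=y(y-1-\lambda)/\lambda$, every derivative of $\lambda$ is a polynomial in $y$, $\lambda$ and $1/\lambda$. It thus grows at most polynomially for $u\ge1$. Together with $w\le e^{-u}$, this proves item 3.

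**The variable $Z$.** The bounds on $S$ follow from item 1. The density of $Z$ is $S/\lambda$, and (3) gives $(Sw)'=-\beta e^{-u}S/\lambda$. Integrating from $u$ to $\infty$ yields the first identity. Next, $\varphi(\lambda)=\psi(w)+\lambda w$, so item 2 gives
$$\varphi(\lambda(Z))-\beta\varphi(Z)=\lambda(Z)w(Z)-\int_0^Zw.$$
Both terms on the right have mean $\int_0^\infty wS$. ∎

### A.2 Proof of Lemma 4.2

**Construction.** Let $\chi$ be an even real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. It has integral $1$ and vanishing higher moments. Put $\chi^+=\chi^2/\int\chi^2$, and write $\chi_\sigma(x)=\chi(x/\sigma)/\sigma$, and likewise $\chi^+_\sigma$. For an absolute constant $A\ge1$ to be chosen, define
$$b(x)=\sigma(1+|x|/\sigma)^{-3}+A\sigma^2(1+|x|/\sigma)^{-1}+\sigma^3.$$

Regard $W$ as an even function on $\mathbb R$. Let $W^\circ$ be a $C^3$ extension of $W|_{[0,\infty)}$ with bounded derivatives. Taylor's formula gives $|W^\circ*\chi_\sigma-W^\circ|\le C\sigma^3$. The difference $W-W^\circ$ vanishes for $x\ge0$ and is $O(|x|)$ for $x<0$. Hence, for $x\ge0$,
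$$|W*\chi_\sigma-W|(x)\le C\sigma^3+C\int_x^\infty z|\chi_\sigma(z)|\,dz\le Cb(x).$$
Moreover, $b(x+z)/b(x)$ lies between $(1+|z|/\sigma)^{-3}$ and $(1+|z|/\sigma)^3$. So $cb\le b*\chi^+_\sigma\le Cb$. There are thus constants $C_0$ and $C_1\ge1$, independent of $A$, such that
$$W_\sigma:=W*\chi_\sigma+C_0\,b*\chi_\sigma^+\quad\text{satisfies}\quad b\le W_\sigma-W\le C_1b.$$
For small $\sigma$, the function $W_\sigma$ is bounded by $C$ on $\mathbb R$. It is even and entire, of exponential type at most $2/\sigma=\sqrt M$. Set
$$g(u)=e^{-u/2}W_\sigma(\sqrt u),\qquad\underline g(u)=w(u)+e^{-u/2}b(\sqrt u).$$
Then $g$ is entire, $\underline g$ is nonincreasing, and $\underline g\le g$.

**Item 1.** By Lemma 4.1(2), it suffices to show $J\le Q+C\sigma^3\varphi(u)$, where
$$J=C_1\int_0^ue^{-v/2}b(\sqrt v)\,dv,\qquad Q=\psi(w(u))-\psi(\underline g(u))\ge0.$$
Let $x=\sqrt u$ and $s=\min(1,x/\sigma)$. We always have $J\le CA\sigma^3$, which settles the case $x\ge1/(3A)$.

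Suppose $x<1/(3A)$. The three terms of $b$ contribute at most $\sigma^3s^2$, $2A\sigma^3xs$ and $\sigma^3x^2$ to $J/C_1$. Since $x\le s$,
$$J\le C_1\sigma^3s(s+3Ax)\le\min\{2C_1\sigma^3s,\ C_1(\sigma+3A\sigma^2)x^2\}.$$
On the other hand, $-\psi'(a)\ge1-a$ on $(0,1)$. Also $1-w\ge x/2$ by Lemma 4.1(1), and $x(\underline g-w)\ge A\sigma^3s/4$. Therefore
$$Q\ge\tfrac12(1-w)\min\{\underline g-w,\,1-w\}\ge\min\{A\sigma^3s/16,\ x^2/8\}.$$
With $A=32C_1$ and $\sigma$ small, we get $J\le Q$.

**Items 2 and 3.** Bernstein's inequality [3] states that an entire function $P$ of exponential type at most $\sqrt M$, bounded on $\mathbb R$, satisfies $\|P'\|_\infty\le\sqrt M\|P\|_\infty$. If $P$ is even, the derivative of $P(\sqrt u)$ in $u$ is
$$\frac{P'(x)}{2x}=\frac12\int_0^1P''(zx)\,dz,\qquad x=\sqrt u.$$
This is again an even function of $x$ of type at most $\sqrt M$, bounded by $M\|P\|_\infty/2$. By induction, the $i$-th derivative of $W_\sigma(\sqrt u)$ is at most $C(M/2)^i$ in absolute value for $u\ge0$. Leibniz's rule gives item 2.

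Finally, $h_0(n)$ is the $n$-th derivative at $0$ of $e^ug(u)=e^{u/2}\sum_iW_\sigma^{(2i)}(0)u^i/(2i)!$. Hence
$$|h_0(n)|\le C2^{-n}\sum_i\frac{(2nM)^i}{(2i)!}\le C2^{-n}e^{\sqrt{2nM}}\le Ce^{3M}e^{-n/2}.\qquad∎$$

### A.3 Proof of Lemma 4.3

**The conditional law of a count.** Fix the seeds and the bits $X_1,\dots,X_t$. They determine the selections, and hence the $t$ distributions from which the spreads were drawn. Let $\mathbb P^\circ$ be the product of these distributions. By Bayes' rule, the conditional law of $(F_1,\dots,F_t)$ is $\mathbb P^\circ$ reweighted by the likelihood $\mathcal L(F_1,\dots,F_t)$ of the fixed bits.

Changing one spread changes the activation history of at most $2B$ nodes. The contributions of any one node to $r_1,\dots,r_t$ have absolute sum at most $H$. So the vector $(r_1,\dots,r_t)$ changes by at most $4BH$ in $\ell_1$-norm. All Bernoulli parameters lie in $[1/4,3/4]$. Thus $\ln\mathcal L$ changes by at most $16\kappa BH=\delta$.

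Let $\mathcal A$ be the set of rounds in which $j$ is activated, and write $N=|\mathcal A|$ and $\Lambda=\Lambda_j(t)$. The laws $\mathbb P^\circ(\cdot\mid\mathcal A=E)$ and $\mathbb P^\circ(\cdot\mid\mathcal A=\emptyset)$ are products whose factors agree outside $E$. Coupling them gives
$$e^{-\delta|E|}\le\frac{\mathbb E^\circ[\mathcal L\mid\mathcal A=E]}{\mathbb E^\circ[\mathcal L\mid\mathcal A=\emptyset]}\le e^{\delta|E|}.$$
Under $\mathbb P^\circ$, the count $N$ is a sum of independent Bernoulli variables with means $q_s\le\sigma^8$ that sum to $\Lambda$. So for real $z$,
$$e^{z\Lambda}\le\mathbb E^\circ e^{zN}\le e^{(e^z-1)\Lambda}.\tag{4}$$
It follows that $\mathbb E^\circ\mathcal L/\mathbb E^\circ[\mathcal L\mid\mathcal A=\emptyset]$ lies in $[e^{-\delta\Lambda},e^{2\delta\Lambda}]$. Therefore $\mathbb P(N=n\mid\mathcal G_t)=\omega(n)\,\mathbb P^\circ(N=n)$, where
$$e^{-\delta(n+2\Lambda)}\le\omega(n)\le e^{\delta(n+\Lambda)}.$$

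**The bias due to adaptivity.** We may assume $\delta\le1/100$. By convexity, $|\omega(n)-1|\le20\delta e^{(n+2\Lambda)/20}$. Lemma 4.2(3) and (4) give
$$\big|\mathbb E[h_0(N)\mid\mathcal G_t]-\mathbb E^\circ h_0(N)\big|\le20\delta H_0\,e^{\Lambda/10}\,\mathbb E^\circ e^{-0.45N}\le\sigma^3e^{-\Lambda/4}.\tag{5}$$
The bounds on $\omega$ and (4) also give
$$e^{-\Lambda/4}\le\mathbb E[e^{-N/10}\mid\mathcal G_t]\le e^{-\Lambda/20}.\tag{6}$$

**The bias due to discreteness.** We use the Poisson–Charlier expansion. Write
$$\prod_s(1+q_sz)e^{-q_sz}=1+\sum_{i\ge1}c_iz^i.$$
For complex $|x|\le1$ we have $|(1+x)e^{-x}-1|\le|x|^2$. Cauchy's estimate on $|z|=2M$ therefore gives $|c_i|\le(e^{64\sigma^4\Lambda}-1)(2M)^{-i}$.

With $\partial$ denoting differentiation, $h_0(n)=(1+\partial)^ng(0)$. Hence
$$\mathbb E^\circ h_0(N)=\prod_s(1+q_s\partial)\,g(0)=g(\Lambda)+\sum_{i\ge1}c_ig^{(i)}(\Lambda).$$
The rearrangement converges absolutely by Lemma 4.2(2). The same bound shows that the last sum is at most $C(e^{64\sigma^4\Lambda}-1)e^{-\Lambda/2}\le\sigma^3e^{-\Lambda/4}$ in absolute value, for small $\sigma$. Combining this with (5), (6) and the definition of $h$ proves the lemma. ∎

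### A.4 Proof of Theorem 4.4

If $Km\ge BT$, the bound is trivial, so assume otherwise. We allow fatigue up to (8), for use in the corollary. Let $\underline p_{k,j}(t)\ge0$ be deterministic lower bounds on $p_{k,j}(t)$, with equality when there is no fatigue.

**The regret of the inner bandit.** In each round, draw a virtual spread and bit for every unselected influencer. Exp4 then faces an adaptive adversary with rewards in $\{0,1\}$. The exploration rounds cost at most $\gamma T$ in expectation. So for every $\pi\in\Pi$,
$$\mathbb E\sum_{t,j}p_{\pi(Y_t),j}(t)\,h(N_j(t-1))\le\mathbb E\sum_{t,j}p_{I_t,j}(t)\,h(N_j(t-1))+\frac{R+\gamma T}\kappa.\tag{7}$$

**Heavy nodes.** Every node satisfies
$$\mathbb E\sum_tp_{I_t,j}(t)\,|h(N_j(t-1))|=\mathbb E\sum_{n<N_j(T)}|h(n)|\le H.$$
Given the past, each influencer is selected with probability at least $\gamma/K$. The same sum with $\pi(Y_t)$ in place of $I_t$ is thus at most $KH/\gamma$. Deleting the heavy nodes from (7) costs at most $2H\sqrt{BKTm}$.

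**Light nodes.** Define the deterministic prices $a_j=\mathbb E\min\{1,\underline g(\Lambda_j(T))\}$ for light nodes, and $a_j=0$ for heavy nodes. The probabilities in (7) are $\mathcal G_{t-1}$-measurable. By Lemma 4.3 and the monotonicity of $\underline g$, a light node contributes at least $a_j\sum_t\underline p_{\pi(Y_t),j}(t)$ to the left side.

Its contribution to the right side is at most the expectation of a Riemann sum of $\bar g(u)=g(u)+4\sigma^3e^{-u/20}$ on $[0,\Lambda_j(T)]$, with mesh at most $\sigma^8$. Since $|\bar g'(u)|\le CMe^{-u/20}$, this is at most
$$\mathbb E\Big[\int_0^{\Lambda_j(T)}g+C\sigma^3\varphi(\Lambda_j(T))\Big].$$
Jensen's inequality gives $\psi(a_j)\le\mathbb E\psi(\underline g(\Lambda_j(T)))$. By Lemma 4.2(1), these last two bounds add up to at most $(\beta+C\sigma^3)\,\mathbb E\varphi(\Lambda_j(T))$.

Finally, $\omega(0)\le e^{\delta\Lambda}$ in Section A.3. Therefore
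$$\mathbb P(N_j(T)>0\mid\mathcal G_T)\ge\varphi((1-\delta)\Lambda_j(T))\ge(1-\delta)\varphi(\Lambda_j(T)).$$
Sum over the nodes. Each heavy node adds $\psi(0)=1$, and $m\le\sqrt{BKTm}$. Both $H$ and $1/\delta$ are $\exp(O(\varepsilon^{-2/3}))$. We obtain, for every $\pi\in\Pi$,
$$\sum_j\psi(a_j)+\sum_{t,j}a_j\,\underline p_{\pi(Y_t),j}(t)\le(\beta+C\sigma^3)\,\mathrm{ALG}+e^{C\varepsilon^{-2/3}}\big(BR+\sqrt{BKTm}\big).\tag{8}$$

**The benchmark.** Suppose a strategy activates $j$ independently over rounds, with probabilities $q_j(t)$. A light node is then reached with probability at most $\varphi(\sum_tq_j(t))/(1-\varepsilon^3)$. A heavy node is reached with probability at most $1=\psi(0)$. By the definition of $\psi$,
$$(1-\varepsilon^3)\cdot\text{expected reach}\le\sum_j\psi(a_j)+\sum_{t,j}a_jq_j(t).\tag{9}$$
Average (8) over the optimal distribution on $\Pi$ and apply (9). Choosing the constant in $\sigma^3=c\varepsilon$ small enough completes the proof. ∎

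### A.5 Proof of Corollary 4.5

For each $k$, the maximal activation probabilities of the nodes sum to at most $eB$. In (a) this follows from the all-ones context. In (b) and (c) it follows from $p(j)\le p_{k,j}(t)\le e\,p(j)$. So we may take $m=eKB/\varepsilon^3$.

Define $\underline p$ by replacing $f(n_k(t))$ with $f(T)$. The $n$-th selection of an influencer has $\sum_j(p-\underline p)\le B(f(n)-f(T))$. Write $G_k(Y_t)=\sum_ja_j\underline p_{k,j}(t)$. Applying (9) to the optimal sequence gives
$$(1-\varepsilon^3)\,\mathrm{OPT}\le\sum_j\psi(a_j)+\sum_t\max_kG_k(Y_t)+B\Phi.$$
By (8), it suffices that $\Pi$ contain an approximate maximizer of $G_k(y)$, whatever the prices.

In (a), $G_k(y)=B\langle v_k,y\rangle$. In (b), $G_k(y)=Bc_ke^{\langle v_k,y\rangle}$ with $\|v_k\|_1\le1$. In both cases all parameters lie in $[0,1]$. Rounding them down to multiples of $1/(dT)$ changes $G_k$ by $O(B/T)$. Let $\Pi$ consist of the maximizing policies for all rounded parameters. Then $\ln|\Pi|=O(Kd\ln(2dT))$, and the total rounding loss is $O(B)$.

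In (c), $G_k$ is $B$-Lipschitz for the sup norm. Let $\Pi$ consist of the policies that are constant on the cells of a grid of mesh $T^{-1/(d+2)}$. Then $\ln|\Pi|=O_d(T^{d/(d+2)}\ln K)$, and the total loss is $O(BT^{(d+1)/(d+2)})$. Substituting these bounds in (8) proves the claim. ∎

## B Proofs of the Lower Bounds

We use the following observation twice. Let $E=\{v<Z\le v+\Delta\}$ and $z=\mathbb P(E\mid Z>v)$. Since $Z$ has density $S/\lambda$, we have $\mathbb E[\lambda(Z);E]=\int_v^{v+\Delta}S\le\Delta S(v)$. By Jensen's inequality,
$$\varphi(\Delta/z)\ge\mathbb E[\varphi(\lambda(Z))\mid E].\tag{10}$$

In Sections B.1 and B.2, the audiences are disjoint. Selecting $k$ activates one uniform node of $A_k$ with probability $Y_{t,k}$, and otherwise activates nobody. This is model (a) with $B=1$. Horizons are padded with zero contexts where needed.

### B.1 Proof of Proposition 5.1

Let $|A_1|=n$ and $|A_2|=n^3$. Fix a small $\eta>0$ and a large integer $U$. Use $Y_t=(1,(1-\eta)e^{-t/n})$ for $t\le nU$, and then $Y_t=(1,0)$ for $nU$ further rounds.

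Suppose only influencer 1 is selected. With probability $1-o(1)$, the unreached fraction of $A_1$ exceeds $(1-\eta)e^{-t/n}$ for all $t\le nU$. Since $\tilde h\ge0$, influencer 1 then always has the larger index in the first half. So the greedy rule reaches at most $n+o(n)$ nodes in expectation.

Selecting influencer 2 in the first half and influencer 1 in the second reaches $(2-\eta)\varphi(U)n-o(n)$ nodes. Choose $\eta$ and $U$ so that $\alpha(2-\eta)\varphi(U)>1$. ∎

### B.2 Proof of Theorem 5.2

Fix large integers $U$ and $1/\Delta$. Every audience has $n$ nodes, where $n\Delta$ is an integer. Give the influencers independent lifetimes $Z_k$, distributed as $Z$. In stage $i=1,\dots,U/\Delta$, influencer $k$ is *alive* if $Z_k>(i-1)\Delta$. The stage has $n\Delta$ rounds per alive influencer, and its context is the indicator vector of the alive set. Thus $T=nKU$ rounds suffice. Let $\Pi$ be the set of all maps $\{0,1\}^K\to[K]$.

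**The benchmark.** In each stage, select uniformly among the influencers whose lifetime ends in that stage. As $K\to\infty$, with probability $1-o(1)$ every stage has such influencers. The contexts then identify the stages, so this strategy is a mixture over $\Pi$. By the law of large numbers, (10) and Lemma 4.1(4),
$$\mathbb E\,\mathrm{OPT}(\Pi)\ge nK\big(\beta\,\mathbb E\varphi(Z)-S(U)-o_K(1)\big).$$

**The agent.** Let $nx_{k,i}$ be the number of selections of $k$ in stage $i$ while it is alive. The first $nx$ draws from an audience contain $n\varphi(x)+o(n)$ distinct nodes, in probability and uniformly for $x\le KU$. So the expected reach is at most $n\sum_k\mathbb E\varphi(\sum_ix_{k,i})+o(n)$.

Let $\bar Z_k\le Z_k+\Delta$ be $\Delta$ times the number of stages in which $k$ is alive. By concavity,
$$\varphi\Big(\sum_ix_{k,i}\Big)\le\varphi(\bar Z_k)+e^{-\bar Z_k}\sum_{i:\ k\text{ alive}}(x_{k,i}-\Delta).$$
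Given the history through stage $i$, all influencers alive in that stage have the same conditional mean of $e^{-\bar Z_k}$. Their terms $x_{k,i}-\Delta$ sum to at most $0$. Hence the expected reach is at most $nK(\mathbb E\varphi(Z)+\Delta)+o(n)$.

Since $\alpha\beta>1$, suitable fixed $\Delta,U,K$ give an average $\alpha$-regret of $\Omega(T)$. Some context sequence attains at least this average. ∎

### B.3 Proof of Theorem 5.3

Let $D$ be a large integer and put $\sigma=D^{-1/2}$. The environment hides the best influencer of each stage, so that the agent obtains almost exactly a fraction $\rho$ of the benchmark. In one stage it also offers two populations whose prices differ by order $\sigma$, but which the agent cannot tell apart. That stage carries exposure of order $\sigma^2$, so the agent loses a further fraction of order $\sigma^3$.

**Lemma B.1.** *There are probability measures $\nu_+$ and $\nu_-$ on $[1/(20D),D/20]$ with equal moments of orders $1,\dots,D$, with means $O(1/D)$, and with $\int w\,d\nu_+-\int w\,d\nu_-\ge c\sigma$.*

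*Proof.* Let $\mathcal X=\{2,3,5\}\cup\{1,4,\dots,D^2\}$, and for $x\in\mathcal X$ put
$$a_x=x\prod_{x'\in\mathcal X\setminus\{x\}}\frac{x'}{x'-x}.$$
These are proportional to divided-difference weights. So $\sum_xa_xx^i=0$ for $0\le i\le D$. Partial fractions give $\sum_xa_x/(x+z)=\prod_xx/(x+z)$.

For $1\le i\le D$ we have
$$\prod_{l\le D,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le2.$$
Thus $|a_{i^2}|\le Ci^{-4}$. The other three weights are $O(1)$, so $\sum_x|a_x|x\le C$.

Now use $\sqrt x=\frac1\pi\int_0^\infty(1-\frac z{x+z})z^{-1/2}dz$ and $\sum_x1/x\le3$:
$$-\sum_xa_x\sqrt x=\frac1\pi\int_0^\infty\sqrt z\,\prod_x\frac x{x+z}\,dz\ge\frac1\pi\int_0^\infty\sqrt z\,e^{-3z}dz=c.$$
The positive and negative parts of $a$ therefore have the same mass, which lies in $[c,C]$. Normalize them and map $x$ to $x/(20D)$, obtaining $\nu_+$ and $\nu_-$. By Lemma 4.1(3), the difference of the integrals of $w$ is at least $c\sigma-O(\sigma^2)$. ∎

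**The nodes.** There are $n=\lfloor2^{D/2}\rfloor$ nodes, with independent attributes. Each has a sign $s\in\{+,-\}$ and a base level $u$, with joint law $\nu_s(du)/(\mathcal NS(u))$. The normalizer satisfies $2\le\mathcal N\le C$, by Lemmas 4.1(4) and B.1. Each node also has an independent lifetime $Z$. Call it *tested* if $Z>u$. Then
$$\mathbb P(\text{tested},\ \text{sign }s,\ du)=\nu_s(du)/\mathcal N.\tag{11}$$

**The stages.** There are $\tau=D^3+1+D^6$ stages of $n$ rounds each. The context is the index of the stage. Stage $D^3+1$ is the *test*. Each node has levels $0=v_0\le\dots\le v_\tau$, with the following increments $\Delta_i=v_i-v_{i-1}$:

- before the test, $\Delta_i=u/D^3\le\sigma^4$;
- in the test, $\Delta_i=\mu:=\eta\sigma^2$ if $s=+$, and $\Delta_i=0$ otherwise;
- after the test, $\Delta_i=\sigma^4$.

Here $\eta\le1$ is a small constant to be chosen. Note that $D^4\le v_\tau\le2D^4$. A node is *alive* in stage $i$ if $Z>v_{i-1}$. It *leaves* in that stage if $v_{i-1}<Z\le v_i$. Given its sign and base level, an alive node leaves with probability $z_i=1-S(v_i)/S(v_{i-1})$.

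**The influencers.** There are $K=2\lceil n^{0.9}\rceil$ influencers, split into two fixed halves. Given the attributes, all activations are independent.

Outside the test, each stage has one *secret* influencer, chosen uniformly and independently. It activates each leaving node with probability $\Delta_i/(z_in)$. Every other influencer is *ordinary*, and activates each alive node with probability $\Delta_i/n$.

In the test, a fair bit $\xi$ designates a *good* half. This half follows the preceding rule and contains the secret influencer. All influencers in the other half are also called ordinary. They activate each tested node of sign $-$ with probability $\mu/n$.

Let $\Pi$ contain all maps from stages to $[K]$. Since $\Delta_i\le\lambda(v_i)$, we have $z_i\ge\Delta_i/(2\lambda(v_i))$. So all activation probabilities are at most $\bar q=CD^4/n$.

Set $B=D^5$, and replace any larger spread by the empty set. By Chernoff's bound, this changes the expected reach of any strategy by at most $nTe^{-D^5}=o(1)$. We may therefore analyze the untruncated spreads. Expectations below include the random environment.

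**The benchmark.** Consider the policy that always selects the secret influencer. It reaches a node that leaves in stage $i$ with probability at least $\varphi(\Delta_i/z_i)$. By (10), Lemma 4.1(4) and $S(D^4)\le\sigma^4$,
$$\mathbb E\,\mathrm{OPT}(\Pi)\ge n\big(\beta\,\mathbb E\varphi(Z)-\sigma^4\big).\tag{12}$$

**The agent does not find the secret influencer.** Fix a stage. Condition on the past, on $\xi$, on all signs and base levels, and on the alive set. The leaving indicators are then independent.

Put $l=\lceil n^{0.3}\rceil$, and compare $l$ secret spreads with $l$ ordinary spreads (from the good half, in the test). Under both laws, a given alive node belongs to each spread with probability $\Delta_i/n$. It belongs to any two given spreads with probability at most $\bar q^2$. The laws of its activation pattern are therefore within $2l^2\bar q^2$ in total variation. Nodes are independent, so the full laws are within $2nl^2\bar q^2\le n^{-0.2}$.

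Call the stage *null* if its secret spreads are replaced by ordinary ones. In a null stage, the agent's choices are independent of the secret index, which is uniform over at least $n^{0.9}$ candidates. By Markov's inequality, that index is selected more than $l$ times with probability at most $n^{-0.2}$.

Hence the true and null stages can be coupled so that, with probability at least $1-2n^{-0.2}$, they coincide and contain at most $l$ secret selections. Over the whole campaign, secret selections thus reach at most $\tau(l+2n^{0.8})\,n\bar q=o(n\sigma^4)$ nodes in expectation.

**The agent does not find the good half.** We may draw one ordinary spread per round, or one per half in the test, and use it for whichever ordinary influencer is selected. Reveal to the agent:

- all secret indices, secret spreads and ordinary spreads before the test;
- for each node, whether it is tested and, if so, which half reaches it in the test.

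The campaign up to the end of a null test can be simulated from these data without knowing $\xi$.

Given $\xi$, the data of different nodes are independent. The part of a node's law on which it is untested does not depend on $\xi$. A tested node occurs in none of the revealed secret spreads. Its ordinary pattern consists of $nD^3$ independent Bernoulli variables of mean $u/(nD^3)$.

The probability of each pattern is a polynomial in $u$. Summed over all patterns, the absolute values of the coefficients of $u^i$ are at most the coefficient of $u^i$ in $(1+2u/(nD^3))^{nD^3}$, hence at most $2^i/i!$. By (11) and moment matching, the laws of a node's data under the two values of $\xi$ are within
$$\sum_{i>D}\frac{(D/10)^i}{i!}\le2^{-D}$$
in total variation. In each round of the true test, the agent therefore selects the good half with probability at most
$$\tfrac12+n2^{-D}+2n^{-0.2}\le\tfrac23.\tag{13}$$

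**The agent's reach.** Let $\bar Z=v_i$ for a node that leaves in stage $i$, and $\bar Z=v_\tau$ for a node that never leaves. Put $Z^\circ=\bar Z-\mu\,\mathbb I\{\text{tested},\,s=+\}$. Given its attributes, a node misses all ordinary spreads outside the test with probability $e^{-Z^\circ}+o(\sigma^4)$.

Let $U_s$ count the tested nodes of sign $s$ that miss all these spreads. Then $U_s\sim\mathrm{Binomial}(n,\vartheta_s)$, where
$$\vartheta_s=\mathbb E[e^{-Z^\circ};\ \text{tested},\ \text{sign }s]+o(\sigma^4)=\frac\rho{\mathcal N}\int w\,d\nu_s+O(\sigma^2).$$
The last equality uses $|e^{-Z^\circ}-e^{-Z}|=O(\sigma^2)$, (11) and Lemma 4.1(4). Thus $\vartheta_+-\vartheta_-\ge c\sigma$ by Lemma B.1.

Apart from the secret selections, every reached node either lies in an ordinary spread outside the test, or is counted in some $U_s$ and activated during the test. Condition on the environment, on all ordinary spreads outside the test, and on the agent's history. An ordinary test round aimed at sign $s$ then activates $\mu U_s/n$ of the latter nodes on average. Since $\mathbb E|U_s/n-\vartheta_s|\le n^{-1/2}$, (13) gives
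$$\frac{\mathbb E\,\mathrm{ALG}}n\le\mathbb E\varphi(Z^\circ)+\mu\vartheta_+-\frac\mu3(\vartheta_+-\vartheta_-)+O(\sigma^4).$$

As $\varphi(x)+\mu e^{-x}\le\varphi(x+\mu)+\mu^2$, the first two terms sum to at most $\mathbb E\varphi(\bar Z)+O(\sigma^4)$. We have $\bar Z\le Z+\sigma^4$ unless the node leaves in the test, in which case $\bar Z\le Z+\mu$. That event has probability at most $\mu/\lambda(\sigma^2/20)\le C\eta\sigma$. Consequently,
$$\frac{\mathbb E\,\mathrm{ALG}}n\le\mathbb E\varphi(Z)+C\eta^2\sigma^3-c\eta\sigma^3+O(\sigma^4).\tag{14}$$

**Conclusion.** Fix $\eta$ small. For large $D$, (12) and (14) give $\mathbb E[\rho\,\mathrm{OPT}(\Pi)-\mathrm{ALG}]\ge c_1\sigma^3n$, with an absolute constant $c_1>0$. Some fixed environment attains at least this average.

Given $\varepsilon$, take the largest $D$ with $c_1\sigma^3\ge2\varepsilon$, so that $D=\Theta(\varepsilon^{-2/3})$. Since $\mathrm{OPT}(\Pi)\le n$,
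$$\mathrm{ALG}\le(\rho-\varepsilon)\,\mathrm{OPT}(\Pi)-\varepsilon n.$$
Here $\bar q\le\varepsilon^3$, so no node is heavy. Also $B\sqrt{KT\ln|\Pi|}=n^{0.95}D^{O(1)}$, which is smaller than $\varepsilon n$ by a factor $e^{\Omega(D)}$. This proves the theorem. ∎

**Derivation of (2).** For the guarantee, choose $\varepsilon$ in Theorem 4.4 so that $e^{C\varepsilon^{-2/3}}=T^{0.01}$. For large $T$, no node is heavy.

For the converse, take the largest $D$ with $n\tau\le T$, and pad the last stage with empty rounds. Then $T=nD^{O(1)}$ and $D=\Theta(\ln T)$. The instance satisfies the conditions stated before (2), and $c_1\sigma^3n/2>T^{0.97}$.

Finally, consider the informed rule when all probabilities are at most $p=T^{-1/2}$. It satisfies (7) with $w(\Lambda_j)$ in place of $h(N_j)$ and with no regret term. The Riemann sum of $w$ on $[0,\Lambda]$ exceeds its integral by at most $\min(p,\Lambda)(1-w(\Lambda))\le C\sqrt p\,\varphi(\Lambda)$. The rule is deterministic, so it reaches node $j$ with probability at least $\varphi(\Lambda_j(T))$. The argument of Section A.4, with $a_j=w(\Lambda_j(T))$ and Lemma 4.1(2), then gives the ratio $\rho-O(T^{-1/4})$.
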